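# Cluster sets of a regularized viscosity gradient-projection scheme: a Gaussian width bound and its sharpness

Claude

*Autonomous unpublished manuscript*

## Abstract

Tian's explicit scheme for constrained convex minimization has a viscosity parameter $\theta_n$ and a Tikhonov parameter $\alpha_n$, and its convergence theorem assumes $\alpha_n=o(\theta_n)$. We study what remains true without this assumption. For a consistent problem with an inverse strongly monotone gradient, the iterates are relatively compact whenever $\theta_n,\alpha_n\to0$ and $\sum\theta_n=\infty$. Their cluster set has finite Gaussian width, so its metric entropy is $O(\varepsilon^{-2})$ and any $d$-dimensional ball in it has radius $O(d^{-1/2})$. Split feasibility problems with a constant contraction show that both orders are optimal in the worst case. This holds even if $\alpha_n\le\delta\theta_n$, with $\delta>0$ arbitrarily small, and all other hypotheses of Tian's theorem are satisfied. In infinite dimension, a cluster set can contain an ellipsoid with semi-axes proportional to $k^{-s}$ if and only if $s>1/2$.

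**MSC:** 47J25; 47H09; 90C25; 41A46

**Keywords:** gradient-projection algorithm; regularization; viscosity approximation; cluster set; Gaussian width; split feasibility problem

## 1 Introduction

Gradient projection in a Hilbert space need not converge in norm. Two standard remedies are Tikhonov regularization and Moudafi's viscosity method [1, 2]. The first selects the minimizer of least norm. The second selects the fixed point $x^*$ of $P_Sh$, where $S$ is the solution set and $h$ is a contraction.

Tian [3] used both devices at once, in an implicit and an explicit scheme. Both schemes converge strongly to $x^*$ when the Tikhonov parameter $\alpha_n$ is negligible against the viscosity parameter $\theta_n$. For the explicit scheme it is also assumed that both sequences have bounded variation. Conditions of that kind are known to be removable for averaged mappings [4], so the essential restriction is $\alpha_n=o(\theta_n)$.

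For related two-parameter methods, Cianciaruso, Marino, Muglia and Yao [5] treated the different limits that the ratio of the parameters may have. Sulaver [6] recently found sharp ratio thresholds for a viscosity iteration with vanishing resolvents. Nonconvergent orbits of other optimization methods are constructed in [7, 8], and in [8] the cluster set is a circle. We know of no earlier dimension-free bound for the cluster set of such a scheme when the ratio has no limit.

This paper gives such a bound and shows that it is sharp. Without a ratio condition, the cluster points of the implicit scheme lie on a Lipschitz curve. The cluster set of the explicit scheme has Gaussian width at most that of an explicitly given segment (Theorem 3.2). It may nevertheless be infinite-dimensional as soon as $o(\theta_n)$ is replaced by $O(\theta_n)$. We construct split feasibility problems, with constant $h$, whose cluster sets contain balls as large as the width bound permits, up to an absolute factor (Theorem 4.1).

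The upper bound follows the usual strategy of comparing an iteration with a differential inclusion [9]. The examples rotate vectors by many successive projections, a device familiar from [10, 11], and represent a ball as the projection of a cube, as in [12, 13].

## 2 Preliminaries

Throughout, $H$ is a real Hilbert space. For a nonempty closed convex set $K$, we write $P_K$ for the metric projection and $N_K$ for the normal cone. We write $\mathcal N(K,\varepsilon)$ for the least number of balls of radius $\varepsilon$ that cover a set $K$.

**Lemma 2.1** [14] *Let $\{x_n\}$ be a bounded sequence in a closed convex set $C$.*

(i) *If $G:C\to C$ is nonexpansive and $x_n-Gx_n\to0$, then every weak cluster point of $\{x_n\}$ is a fixed point of $G$.*

(ii) *If $\lim_n\|x_n-z\|$ exists for every weak cluster point $z$, then $\{x_n\}$ converges weakly.*

**Lemma 2.2** [15] *Let $K(t)$ be nonempty closed convex sets, Lipschitz in $t$ for the Hausdorff distance. Let $F(t,x)$ be measurable in $t$ and uniformly Lipschitz in $x$, with $F(\cdot,0)$ bounded. Then $\dot x\in F(t,x)-N_{K(t)}(x)$, $t\ge t_0$, has exactly one locally absolutely continuous solution for each initial value in $K(t_0)$.*

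**Definition 2.1** Let $g$ be the centered Gaussian process on $H$ with $\mathbb E\,g(x)g(y)=\langle x,y\rangle$. The *Gaussian width* $w(K)$ is the supremum of $\mathbb E\max_{x\in K'}g(x)$ over finite sets $K'\subset K$.

**Lemma 2.3** (Sudakov–Fernique and Sudakov inequalities [16, Chapter 7])

(i) *If $G:K\to H$ is $\rho$-Lipschitz, then $w(G(K))\le\rho\,w(K)$.*

(ii) *There is an absolute constant $c_1$ such that $\log\mathcal N(K,\varepsilon)\le c_1w(K)^2/\varepsilon^2$.*

**Definition 2.2** Let $F_i$ be finitely or countably many mutually orthogonal subspaces of finite dimensions $d_i\ge1$, and let $r_i>0$ with $\sum r_i^2<\infty$. A translate of $\{\sum z_i:z_i\in F_i,\ \|z_i\|\le r_i\}$ is called a *product of balls of type $(d_i,r_i)$*.

Such a product contains a box with $d_i$ half-sides equal to $r_i/\sqrt{d_i}$ for each $i$. Its width is therefore at least $\sqrt{2/\pi}\sum r_i\sqrt{d_i}$.

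**Lemma 2.4** (Kashin [12]) *There is an absolute constant $c_2>0$ such that, for $2d\le N$, some $d$-dimensional subspace $F\subset\mathbb R^N$ satisfies $\|z\|_1\ge c_2\sqrt N\|z\|_2$ for all $z\in F$.*

Comparing support functions shows that the polytope $P_F[-1,1]^N$ contains the ball of radius $c_2\sqrt N$ in $F$. Triangulating the polytope and lifting its vertices gives a continuous right inverse of $P_F$ from this ball into the cube.

## 3 Main results

Let $C\subset H$ be nonempty, closed and convex. Consider the problem $\min_{x\in C}f(x)$, where $f$ is convex and differentiable and

$$\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge L^{-1}\|\nabla f(x)-\nabla f(y)\|^2,\qquad x,y\in C.$$

Assume that the solution set $S$ is nonempty. Let $h:C\to H$ be a $\rho$-contraction, put $\mu=1-\rho>0$, and let $x^*=P_Sh(x^*)$.

Fix $0<\gamma<2/L$. For $0\le\alpha<2/\gamma-L$, the mapping $T_\alpha$ of [3] is

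$$T_\alpha=I-\beta_\alpha\Delta_\alpha,\qquad \Delta_\alpha=I-P_C(I-\gamma\nabla f-\gamma\alpha I),\qquad \beta_\alpha=\frac4{2+\gamma(L+\alpha)}\in(1,2).$$

It is nonexpansive [3, Proposition 3.1]. For $0<\theta<1$, put

$$\Phi_{\theta,\alpha}(x)=P_C[\theta h(x)+(1-\theta)T_\alpha x].$$

The implicit scheme is the net of fixed points $x_{\theta,\alpha}$ of these contractions. The explicit scheme is

$$x_{n+1}=\Phi_{\theta_n,\alpha_n}(x_n),\qquad x_0\in C.\tag{1}$$

We use the notation

$$\kappa=\gamma\beta_0,\qquad \epsilon=\theta+\kappa\alpha,\qquad \sigma=\theta/\epsilon,$$

with a subscript $n$ when $(\theta,\alpha)=(\theta_n,\alpha_n)$.

### 3.1 Cluster points of the implicit scheme

**Proposition 3.1** *There are constants $c_0,M_0>0$, depending only on the data and $\gamma$, such that for all $x\in C$ and $z\in S$,*

$$\begin{aligned}\|\Phi_{\theta,\alpha}(x)-z\|^2\le{}&(1-2\mu\epsilon)\|x-z\|^2+2\epsilon\langle\sigma h(z)-z,x-z\rangle\\&-c_0\|\Delta_\alpha x\|^2+M_0\epsilon^2(1+\|x\|+\|z\|)^2.\end{aligned}\tag{2}$$

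*Proof* Write $\Delta=\Delta_\alpha x$, $p=\nabla f(x)-\nabla f(z)$ and $R=1+\|x\|+\|z\|$. Monotonicity of $N_C$ at $x-\Delta$ and $z$ gives

$$\langle\Delta-\gamma p-\gamma\alpha x,\;x-z-\Delta\rangle\ge0.$$

Since $\langle p,x-z-\Delta\rangle\ge\|p\|^2/L-\|p\|\|\Delta\|\ge-L\|\Delta\|^2/4$, it follows that

$$\langle\Delta,x-z\rangle\ge(1-\gamma L/4)\|\Delta\|^2+\gamma\alpha\langle x,x-z-\Delta\rangle.$$

Define $c_0$ by

$$2c_0=2-\frac{\gamma L}2-\beta_0=\frac{\gamma L(2-\gamma L)}{2(2+\gamma L)}>0.$$

This is the slack left by the averagedness constant of Ogura and Yamada [17]. Expanding the square, we get

$$\|T_\alpha x-z\|^2\le\|x-z\|^2-2c_0\|\Delta\|^2-2\beta_\alpha\gamma\alpha\langle x,x-z-\Delta\rangle.\tag{3}$$

Now $\beta_\alpha\gamma\alpha=\kappa\alpha+O(\alpha^2)$, while $\Delta$ and $h(x)$ are $O(R)$. Expanding $\|T_\alpha x-z+\theta(h(x)-T_\alpha x)\|^2$ therefore bounds the left side of (2) by

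$$\|x-z\|^2+2\epsilon\langle\sigma h(x)-x,x-z\rangle-2c_0\|\Delta\|^2+O(\epsilon R\|\Delta\|)+O(\epsilon^2R^2).$$

Young's inequality and the $\mu$-strong monotonicity of $I-\sigma h$ give (2). □

Put $G=P_CT_0$. By (3) with $\alpha=0$, the fixed point set of this nonexpansive mapping is $S$.

For $0\le\sigma\le1$, let $p_\sigma$ be the fixed point of $P_S(\sigma h)$. These points are bounded and satisfy $\mu\|p_\sigma-p_{\sigma'}\|\le|\sigma-\sigma'|\,\|h(p_{\sigma'})\|$, so they form a Lipschitz curve.

**Theorem 3.1** *If $\theta_n,\alpha_n\to0$ and $\sigma_n\to\sigma$, then $x_{\theta_n,\alpha_n}\to p_\sigma$. Hence all cluster points of the implicit net, as $(\theta,\alpha)\to0$, lie on this curve.*

*Proof* Apply (2) at the fixed points $x=x_{\theta_n,\alpha_n}$ and divide by $\epsilon_n$. This shows that these points are bounded and that $\Delta_{\alpha_n}x\to0$. By Lemma 2.1(i), their weak cluster points lie in $S$. Taking $z=p_\sigma$, we obtain

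$$\mu\limsup\|x-p_\sigma\|^2\le\limsup\langle\sigma h(p_\sigma)-p_\sigma,x-p_\sigma\rangle\le0.\qquad\square$$

### 3.2 Cluster points of the explicit scheme

From now on we assume

$$\theta_n\to0,\qquad\alpha_n\to0,\qquad\sum\theta_n=\infty,\tag{4}$$

and we denote by $\Omega$ the set of norm cluster points of (1).

For measurable $\sigma:(-\infty,0]\to[0,1]$, consider

$$\dot Z\in\sigma(t)h(Z)-Z-N_S(Z).\tag{5}$$

Lemma 2.2 applies, with $h\circ P_C$ in place of $h$. Two solutions approach each other at the rate $e^{-\mu t}$, and for $z\in S$,

$$\tfrac{d}{dt}\|Z-z\|\le-\mu\|Z-z\|+\|h(z)\|+\|z\|.$$

Letting the initial time tend to $-\infty$, we find exactly one bounded solution $Z_\sigma$ on $(-\infty,0]$. It is Lipschitz, because the normal vector in (5) is orthogonal to $\dot Z$ almost everywhere. For $0\le b\le1$, put

$$\mathcal A_b=\{Z_\sigma(0):1-b\le\sigma(\cdot)\le1\}\subset S.$$

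Let $t_n=\sum_{j<n}\epsilon_j$. For each $m$, define step functions on $(-\infty,0]$ by

$$\sigma^m(t)=\sigma_n,\quad X^m(t)=x_n\qquad\text{if }t_n\le t+t_m<t_{n+1}.$$

For $t<-t_m$ we use the values at $n=0$.

**Proposition 3.2** *Assume (4). If $\sigma^m\to\sigma$ in the weak-star topology of $L^\infty(-\infty,0)$ along a subsequence, then $x_m\to Z_\sigma(0)$ in norm along that subsequence.*

*Proof* (1°) *The sequence is bounded and its weak cluster points lie in $S$.* Fix $z\in S$. For large $n$, (2) gives

$$\|x_{n+1}-z\|^2\le(1-\mu\epsilon_n)\|x_n-z\|^2+O(\epsilon_n),$$

so $\{x_n\}$ is bounded. Consequently $x_{n+1}-Gx_n\to0$. The residuals $q_n=\|x_n-Gx_n\|$ then satisfy

$$q_{n+1}\le q_n+o(1),\qquad q_n\le2\|\Delta_{\alpha_n}x_n\|+o(1).$$

Summing (2) over $k$ consecutive indices yields

$$k\limsup q_n^2\le4c_0^{-1}\sup_n\|x_n-z\|^2.$$

Since $k$ is arbitrary, $q_n\to0$. Thus $x_{n+1}-x_n\to0$, and Lemma 2.1(i) applies.

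(2°) *The interpolants converge weakly.* It suffices to prove the proposition along a further subsequence of any given subsequence. Let $H_0$ be the closed linear span of the iterates.

By (2), for each $z\in S$ there is $M_z$ such that $\|x_n-z\|^2-M_zt_n$ is nonincreasing. Hence the functions $\|X^m(\cdot)-z\|^2$ have uniformly bounded variation on compact intervals. By Helly's theorem and a diagonal argument, we may assume that they converge pointwise for all $z$ in a countable dense subset of $S\cap H_0$. They then converge for all $z\in S\cap H_0$. By Lemma 2.1(ii), $X^m(t)\rightharpoonup X(t)\in S$ for every $t\le0$.

(3°) *The convergence is strong.* Write $Z=Z_\sigma$. For $n\le m$, put $z_n=Z(t_n-t_m)$ and $E_n=\|x_n-z_n\|^2$. Apply (2) with $z=z_n$. Since $Z$ is Lipschitz and $x_{n+1}-x_n\to0$, we have, uniformly in $m>n$,

$$E_{n+1}\le e^{-2\mu\epsilon_n}E_n+2\int_{t_n-t_m}^{t_{n+1}-t_m}\langle\sigma^mh(Z)-Z-\dot Z,X^m-Z\rangle\,dt+o(\epsilon_n).$$

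Iterating gives

$$E_m\le2\int_{-\infty}^0e^{2\mu t}\langle\sigma^mh(Z)-Z-\dot Z,X^m-Z\rangle\,dt+o(1).$$

By dominated convergence, $e^{2\mu t}\langle h(Z),X^m-Z\rangle$ and $e^{2\mu t}\langle Z+\dot Z,X^m-Z\rangle$ converge in $L^1$. Therefore

$$\limsup E_m\le2\int_{-\infty}^0e^{2\mu t}\langle\sigma h(Z)-Z-\dot Z,X-Z\rangle\,dt\le0.$$

The last inequality follows from (5) and $X(t)\in S$. □

For $0\le\delta\le\infty$, put

$$b=\frac{\kappa\delta}{1+\kappa\delta}\quad(b=1\text{ if }\delta=\infty),\qquad D=\frac{b\,\|h(x^*)\|}{1-\rho}.$$

**Theorem 3.2** *Assume (4) and $\limsup\alpha_n/\theta_n\le\delta\le\infty$. Then $\{x_n\}$ is relatively compact, $\Omega\subset\mathcal A_b$, and*

$$w(\Omega)\le w(\mathcal A_b)\le D/\sqrt{2\pi}.$$

The right side is the width of a segment of length $D$. For $\delta=0$ we recover $x_n\to x^*$.

*Proof* Every subsequence of $\{\sigma^m\}$ has a weak-star convergent subsequence, whose limit takes values in $[1-b,1]$. Proposition 3.2 gives the first two assertions.

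Take finitely many bounded solutions $Z_0,\dots,Z_k$ of (5), with controls $s_i(t)\in[1-b,1]$, including $Z_0\equiv x^*$. The function $W(t)=w(\{Z_i(t)\}_i)$ is bounded and Lipschitz. For almost every $t$, as $\eta\downarrow0$,

$$\begin{aligned}Z_i(t)&=P_S\big[Z_i(t)+\eta\,(s_ih(Z_i)-Z_i-\dot Z_i)(t)\big]\\&=P_S\big[(1-\eta)Z_i(t-\eta)+\eta s_i(t)h(Z_i(t))+o(\eta)\big].\end{aligned}$$

By Lemma 2.3(i),

$$W(t)\le(1-\eta)W(t-\eta)+\eta\,\mathbb E\max_is_i\,g(h(Z_i))+o(\eta).$$

Since $Z_0=x^*$ and $1-b\le s_i\le1$,

$$\max_is_i\,g(h(Z_i))\le\max_ig(h(Z_i)-h(x^*))+\max_{1-b\le s\le1}s\,g(h(x^*)).$$

The expectation of the right side is at most $\rho W(t)+b\|h(x^*)\|/\sqrt{2\pi}$. Hence $W'\le-\mu W+\mu D/\sqrt{2\pi}$ almost everywhere. As $W$ is bounded on $(-\infty,0]$, we conclude that $W(0)\le D/\sqrt{2\pi}$. □

**Corollary 3.1** *Under the assumptions of Theorem 3.2:*

(i) *$\log\mathcal N(\Omega,\varepsilon)\le c_1D^2/(2\pi\varepsilon^2)$;*

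(ii) *if $\Omega$ contains a product of balls of type $(d_i,r_i)$, then $\sum r_i\sqrt{d_i}\le D/2$;*

(iii) *if $\Omega$ contains an ellipsoid with semi-axes $a_k$, then $\sum a_k^2\le D^2/4$.*

*Proof* Parts (i) and (ii) follow from Section 2. For (iii), apply (ii) to the inscribed box with half-sides $a_k^2(\sum_{j\le N}a_j^2)^{-1/2}$, $k\le N$, and let $N\to\infty$. □

One choice of $\{\alpha_n\}$ fills $\mathcal A_b$ for all problems at once.

**Proposition 3.3** *Fix $\gamma$, $L$ and $0<\delta<\infty$. Let $\theta_n\to0$, $\sum\theta_n=\infty$ and $\sum|\theta_{n+1}-\theta_n|<\infty$. There is a sequence $\alpha_n\in(0,2/\gamma-L)$ with*

$$\alpha_n\le\delta\theta_n,\qquad\sum|\alpha_{n+1}-\alpha_n|<\infty,$$

*such that $\Omega=\mathcal A_b$ for all $C,f,h,x_0$ as above.*

*Proof* The measurable functions $(-\infty,0]\to[1-b,1]$ form a compact metrizable set in the weak-star topology. Choose step functions $\psi_j:[-j,0]\to[1-b,1)$, with $l_j$ steps, such that each of these functions is a subsequential limit of the $\psi_j$, extended by $1-b$.

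We choose $\sigma_n$ inductively and set $\alpha_n=\theta_n(1-\sigma_n)/(\kappa\sigma_n)\in(0,\delta\theta_n]$. Stage $j$ starts after stage $j-1$, at an index $n_j$ such that $\theta_n\le2^{-j}/l_j$ for all $n\ge n_j$. Put $\sigma_n=\psi_j(t_n-t_{n_j}-j)$ until the first index $m_j$ with $t_{m_j}\ge t_{n_j}+j$. Outside the stages, put $\sigma_n=1-b$.

Then $\|\sigma^{m_j}-\psi_j\|_{L^1(-j,0)}=O(2^{-j})$, so Proposition 3.2 and Theorem 3.2 give $\Omega=\mathcal A_b$. Stage $j$ causes at most $l_j+1$ changes of $\sigma_n$, so

$$\sum|\alpha_{n+1}-\alpha_n|\le\delta\sum|\theta_{n+1}-\theta_n|+2\delta\sum2^{-j}<\infty.$$

Finally, decrease finitely many $\alpha_n$ to ensure $\alpha_n<2/\gamma-L$. This does not change the weak-star limits. □

## 4 Application to the split feasibility problem: sharpness

The split feasibility problem asks for $x\in C$ with $Ax\in Q$. It is treated in [3] by applying (1) to $f(x)=\frac12\operatorname{dist}(Ax,Q)^2$. We need only the case

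$$C=H,\qquad A=I,\qquad h\equiv u\ne0.\tag{6}$$

Then $L=1$, $S=Q$ and $D=b\|u\|$.

**Theorem 4.1** *There is an absolute constant $c>0$ with the following property. Assume (6), let $0<\gamma<2$ and $0<\delta<\infty$, and take $\theta_n,\alpha_n$ as in Proposition 3.3. If $\dim H\ge8\sum d_i$ and*

$$\Big(\sum_i\big(r_i\sqrt{d_i}\big)^{1/2}\Big)^2\le cD,\tag{7}$$

*then there is a nonempty closed convex set $Q$ such that, for every $x_0$, the cluster set $\Omega$ contains a product of balls of type $(d_i,r_i)$.*

Write $H=\mathbb R\oplus\mathbb R\oplus Y$ and $x=(a,\zeta,y)$, with $u/\|u\|=e_1=(1,0,0)$. The substitution

$$Z=(1-\tfrac b2)u+\tfrac D6x,\qquad Q=(1-\tfrac b2)u+\tfrac D6Q_0,\qquad\sigma=1-\tfrac b2+\tfrac b6v$$

turns (5) into

$$\dot x\in v(t)e_1-x-N_{Q_0}(x),\qquad|v(t)|\le3.\tag{8}$$

By Proposition 3.3 and scaling, it suffices to take $D=6$ and to reach every point of a product of balls by bounded solutions of (8).

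We take $Q_0$ to be an epigraph. The scalar control moves the coordinate $a$ along a prescribed path. This motion writes numbers into $y$ one at a time and merges them as in a binary counter. Moving $2^k$ numbers will cost only about $2^{k/2}$ times as much as writing one, so the total time is linear in the number of entries.

**Lemma 4.1** *Let $0<\eta\le1/10$. Let $\phi:\mathbb R\times Y\to[0,\infty)$ be convex and $\eta$-Lipschitz in each variable, with $\phi(0,0)\le\eta$ and $0\in\partial_y\phi(0,0)$. Put*

$$Q_0=\{(a,\zeta,y):\zeta\ge1+\phi(a,y)\}.$$

*Every $1$-Lipschitz path $a:(-\infty,\tau]\to[0,1]$ that vanishes for $t\le0$ is the first coordinate of a bounded solution of (8) for which $\zeta=1+\phi(a,y)$, $y(0)=0$ and*

$$\dot y\in-y-\lambda(t)\,\partial_y\phi(a,y),\qquad|\lambda(t)-1|\le6\eta.\tag{9}$$

*Moreover, $y(\tau)$ depends continuously on $a$ in the uniform norm.*

*Proof* Let $K(t)$ be the section of $Q_0$ at $a(t)$. By Lemma 2.2, solve

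$$(\dot\zeta,\dot y)\in-(\zeta,y)-N_{K(t)}(\zeta,y)$$

from $(1+\phi(0,0),0)$, which is a stationary solution for $t\le0$.

Suppose that $\|y\|\le1$ up to the time considered. Wherever $\zeta-1-\phi(a,y)$ is positive, its derivative is at most $-1+2\eta<0$. So this quantity stays zero. Thus

$$\dot\zeta=-\zeta+\lambda,\qquad\dot y=-y-\lambda q,\qquad\lambda\ge0,\quad q\in\partial_y\phi(a,y).$$

We have $1\le\zeta\le1+3\eta$ and $|\dot\zeta|\le\eta(2+\lambda\eta)$. Hence $|\lambda-1|\le5\eta+\lambda\eta^2$, which gives (9). It follows that $\|y\|\le2\eta<1$, so these conclusions hold up to time $\tau$.

By the Hahn–Banach theorem, the numbers $p$ with $(p,q)\in\partial\phi(a,y)$ form a nonempty compact subinterval of $[-\eta,\eta]$. Take the least one. It is measurable in $t$ because $\partial\phi$ has a closed graph. Then $\lambda(p,-1,q)\in N_{Q_0}(x)$, and (8) holds with $v=\dot a+a+\lambda p\in[-3,3]$.

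For two paths $a,a'$, monotonicity of $N_{Q_0}$ gives

$$\tfrac{d}{dt}\|(\zeta,y)-(\zeta',y')\|^2\le8\eta|a-a'|,$$

which proves continuity. □

**Stations.** A *station* with position $a_0$, strength $\chi>0$ and affine subspace $V$ is the convex function

$$\chi\max\{|a-a_0|,\operatorname{dist}(y,V)\}.$$

Its subgradients $q$ with respect to $y$ have the following properties:

- $\|q\|\le\chi$, and $q$ is orthogonal to the direction space of $V$.
- $q=0$ if $|a-a_0|>\operatorname{dist}(y,V)$.
- If $y\notin V$, then $q$ is a nonnegative multiple of $y-P_Vy$, and $\|q\|=\chi$ when $a=a_0$.

**Blocks.** Let $M\ge70$ be an integer, to be fixed later. All constants implied by $O(\cdot)$ below are absolute.

A *block* has parameters $n\ge1$, $\ell>0$, $0<\omega\le1$ and a subspace $F\subset\mathbb R^{2^n}$. Its variable is $y=(y_0,\dots,y_n)$, with $y_k\in\mathbb R^{2^k}$. For $k\ge1$, we denote the two halves of $y_k$ by $y_k^1,y_k^2$. Put

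$$R_k=2^{k/2}\ell,\qquad m_k=M(k+1)^2,\qquad\chi_k=\omega m_k^{-2}.$$

The stations of level $k$ have strength $\chi_k$ and the following subspaces.

- Level $0$: the two hyperplanes $V_\pm=\{y_0=\pm3\ell\}$.
- Level $k$, for $1\le k\le n$: the subspaces
$$V_{k,i,j}=\Big\{y:\sin\Big(\frac{\pi j}{2m_k}\Big)y_{k-1}=\cos\Big(\frac{\pi j}{2m_k}\Big)y_k^i\Big\},\qquad i=1,2,\quad0\le j\le m_k.$$
- Level $n+1$: the subspace $\{y_0=\dots=y_{n-1}=0,\ y_n\in F\}$, which we identify with $F$.

Each station of level $k$ sits at the center of an open *window* of length $12R_k$ on the $a$-axis. We lay the windows side by side, in order of increasing level, then $i$, then $j$. The windows of level $k$ make up *zone* $k$. There are at most $4m_k$ of them, so the total strength of the block is at most $7\omega/M$.

For $\xi\in[-1,1]^{2^n}$, define a path $a_\xi$ that moves at unit speed between stops. It consists of trips $\nu=1,\dots,2^n$, each starting at the left end of zone $0$. Let $2^k$ be the largest power of $2$ dividing $\nu$. Trip $\nu$ proceeds as follows.

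1. Cross zone $0$, stopping at the station $V_\pm$ for time $(1\pm\xi_\nu)\ell/(2\chi_0)$.
2. Cross zones $1,\dots,k$, stopping at all stations with $i=2$.
3. If $k<n$, cross zone $k+1$, stopping at all stations with $i=1$, and return without stops. If $k=n$, cross zone $n+1$, stopping at its station, and finish.

Each stop at a level $l\ge1$ lasts $12R_l/\chi_l$. The path depends continuously on $\xi$, and its duration does not depend on $\xi$. At most $2^{n-k+1}$ trips enter zone $k$, and each spends time $O(R_km_k^3/\omega)$ there. The duration is therefore

$$O\Big(\frac{M^32^n\ell}{\omega}\sum_{k\ge0}2^{-k/2}(k+1)^6\Big)=O\Big(\frac{M^32^n\ell}\omega\Big).\tag{10}$$

**Lemma 4.2** *Let $\phi$ be the sum of the stations of a block, and let $\tau\le1/M$. Suppose that $a$ follows $a_\xi$ on a subinterval of $[0,\tau]$ and lies outside all windows of the block at other times. Let $y(0)=0$ and*

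$$\dot y\in-y-\lambda\,\partial_y\phi(a,y),\qquad|\lambda-1|\le42/M.$$

*If $M$ exceeds an absolute constant, then $\operatorname{dist}(y(t),V)\le5R_k$ for every station of level $k$ and all $t$. Moreover,*

$$y(\tau)\in F,\qquad\|e^\tau y(\tau)-\ell P_F\xi\|=O(R_n/M).$$

*Proof* Put $\bar y=e^ty$. Then $\dot{\bar y}\in-\Lambda\,\partial_y\phi(a,y)$, where $\Lambda=1+O(1/M)\in[\frac12,2]$. We work on the largest initial time interval on which

$$\|\bar y_k\|\le2R_k,\qquad0\le k\le n.\tag{11}$$

On this interval the asserted distance bounds hold, so each station acts only inside its own window. A station of level at least $1$ moves $\bar y$ along the segment towards $P_V\bar y$. A stop there is long enough for $\bar y$ to reach $P_V\bar y$, where it remains.

(1°) *One crossing.* During one crossing of zone $k$, the time spent in motion is at most $48m_kR_k$. The total displacement of $\bar y$ outside the stops is thus $O(R_k/m_k)$. In particular, a return crossing changes $\bar y$ by $O(R_k/m_k)$.

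For $1\le k\le n$, the successive projections onto $V_{k,i,0},\dots,V_{k,i,m_k}$ act by

$$(\bar y_{k-1},\bar y_k^i)\longmapsto\Big(0,\ \cos^{m_k}\Big(\frac\pi{2m_k}\Big)\bar y_{k-1}\Big),$$

and fix all other coordinates. The cosine factor is $1-O(1/m_k)$. Since projections are nonexpansive, the displacements between stops contribute at most their sum to the error. Thus, up to an error $O(R_k/m_k)$, an outward crossing overwrites $\bar y_k^i$ with $\bar y_{k-1}$ and sets $\bar y_{k-1}$ to zero.

(2°) *Accumulation of errors.* At the start of each trip, $\bar y_0=O(\ell/M)$. Indeed, it is initially zero, and each earlier trip cleared it in zone $1$, after which only the return crossings of zones $1$ and $0$ affected it. After the outward crossing of zone $0$ in trip $\nu$, we therefore have $\bar y_0=\ell\xi_\nu+O(\ell/M)$.

For $k\ge1$, the vector $\bar y_k$ changes only in zones $k$ and $k+1$. The crossings of these zones occur in the following cyclic order, until the path ends:

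- (a) the first half of $\bar y_k$ is filled in zone $k$;
- (b) the path returns through zone $k$;
- (c) the second half is filled in zone $k$;
- (d) the path crosses zone $k+1$, which clears $\bar y_k$ if $k<n$;
- (e) the path returns through zones $k+1$ and $k$.

Let $E_k$ be the largest distance, just after a crossing (c) in a trip $\nu$, between $\bar y_k$ and $\ell(\xi_{\nu-2^k+1},\dots,\xi_\nu)$. Let $E_0=O(\ell/M)$ be the writing error above. By (1°),

$$E_k\le\sqrt2\,E_{k-1}+O(R_k/m_k).$$

Dividing by $R_k=\sqrt2R_{k-1}$ and using $\sum1/m_k=O(1/M)$, we obtain

$$E_k=O(R_k/M)\quad\text{uniformly in }k\text{ and }n.\tag{12}$$

(3°) *The bound (11) persists.* By the cycle above and (12), $\|\bar y_k\|\le(1+O(1/M))R_k$ between crossings. The same bound holds for $\bar y_0$ inside zone $0$.

Inside zone $k$, for $1\le k\le n$, the norm of $(\bar y_{k-1},\bar y_k)$ does not increase. It is therefore at most $(\sqrt3+O(1/M))R_{k-1}$. Inside zone $n+1$, no $\|\bar y_k\|$ increases. Since $\sqrt3<2$, inequality (11) is strict for large $M$. By continuity, it holds on all of $[0,\tau]$.

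The last station projects $\bar y$ exactly onto $F$, and $\bar y$ is constant afterwards. Now (12) with $k=n$ completes the proof. □

*Proof of Theorem 4.1* Recall that $D=6$. For each $i$, choose $n_i$ with $2d_i\le2^{n_i}<4d_i$, and let $F_i\subset\mathbb R^{2^{n_i}}$ be the $d_i$-dimensional subspace of Lemma 2.4. Put

$$s_i=(r_i\sqrt{d_i})^{1/2},\qquad s=\sum s_i,\qquad\omega_i=\frac{s_i}s,\qquad\ell_i=\frac{4r_i}{c_22^{n_i/2}}.$$

Build a block with these parameters for each $i$. Block $i$ has dimension at most $8d_i-3$, so we can place the block variables in mutually orthogonal subspaces of $Y$. Lay the blocks consecutively on the $a$-axis, starting at $0$.

Fix the absolute constant $M$ so that Lemma 4.2 holds with error at most $c_2R_n/2$. For block $i$ this error is at most $2r_i$. By (10), running all blocks in succession takes time

$$\tau=O\Big(M^3\sum_i\frac{r_i\sqrt{d_i}}{\omega_i}\Big)=O(M^3s^2).$$

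Thus $\tau\le1/M$ if the constant $c$ in (7) is small enough. In particular, all windows lie in $[0,1]$.

Let $\phi$ be the sum of all stations. At $a=0$, each station is minimized by $y=0$, with value at most its strength. Hence $\phi$ satisfies the assumptions of Lemma 4.1 with $\eta=7/M$, and this defines $Q_0$. Each block component of (9) satisfies the assumptions of Lemma 4.2. The remaining coordinates of $y$ stay zero.

Let $B=\{\sum z_i:z_i\in F_i,\ \|z_i\|\le4r_i\}$, a compact convex set. By the remark after Lemma 2.4, there are continuous maps $z_i\mapsto\xi^{(i)}\in[-1,1]^{2^{n_i}}$ with $\ell_iP_{F_i}\xi^{(i)}=z_i$. For $z\in B$, concatenate the paths $a_{\xi^{(i)}}$, apply Lemma 4.1, and put $\Psi(z)=e^\tau y(\tau)$.

The concatenated path depends continuously on $z$ in the uniform norm, because the block durations are fixed and summable. So $\Psi$ is continuous. By Lemma 4.2, $\Psi(z)-z\in\frac12B$.

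For $p\in\frac12B$, the map $z\mapsto p+z-\Psi(z)$ therefore sends $B$ into itself. By Schauder's theorem, $\Psi(z)=p$ for some $z$. Since $e^{-\tau}\ge\frac12$, the final values $y(\tau)$ cover $\frac14B$, which is a product of balls of type $(d_i,r_i)$.

It remains to check the other two coordinates. The point $a(\tau)$ does not depend on $z$ and lies outside every window. By the distance bounds in Lemma 4.2, each station has the value $\chi|a(\tau)-a_0|$ at time $\tau$. Hence $\zeta(\tau)$ does not depend on $z$ either. The endpoints $x(\tau)$ thus contain a translate of $\frac14B$. Shifting time by $\tau$ and applying Proposition 3.3 completes the proof. □

**Corollary 4.1** *Let $H$ be infinite-dimensional. Assume (6), take the parameters as in Theorem 4.1, and let $Q$ range over the nonempty closed convex sets.*

(i) *The supremum of the radii of $d$-dimensional balls contained in $\Omega$ lies between $cD/\sqrt d$ and $D/(2\sqrt d)$.*

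(ii) *For $0<\varepsilon\le cD/2$, the supremum of $\log\mathcal N(\Omega,\varepsilon)$ lies between two positive absolute multiples of $(D/\varepsilon)^2$.*

(iii) *Some $\Omega$ contains an ellipsoid with semi-axes $c'k^{-s}$, $k\ge1$, for some $c'>0$, if and only if $s>1/2$.*

*Proof* The upper bounds and the necessity in (iii) follow from Corollary 3.1. For (i), apply Theorem 4.1 to a single ball. For (ii), take $d=\lfloor(cD/(2\varepsilon))^2\rfloor$ and note that a $d$-dimensional ball of radius $2\varepsilon$ cannot be covered by fewer than $2^d$ balls of radius $\varepsilon$.

For (iii), the ellipsoid lies in a product of balls with $d_i=2^i$ and $r_i=c'2^{-is}$, $i\ge0$. If $s>1/2$, then (7) holds for small $c'$. □

**Remark 4.1** These examples satisfy every hypothesis of [3, Theorems 3.2 and 4.1], except that $\alpha_n=o(\theta_n)$ is replaced by $\alpha_n\le\delta\theta_n$. They use a constant $h$, so we do not claim that the dependence on $\rho$ in Theorem 3.2 is optimal. For general infinite products of balls, a gap remains between the necessary condition in Corollary 3.1(ii) and the sufficient condition (7).
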